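\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[a4paper]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\lead}{\rightsquigarrow}
\newcommand{\normF}[1]{\|#1\|_F}
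\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title[On the saddles visited by the linear network]{On the saddles visited by the linear neural network: exponential staircases along the thalweg}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The loss of a linear neural network with $d$ inputs and $d$ outputs has up to $2^d$ critical values. Lejay, Lenotre and Toubra observed numerically that gradient descent joins their critical thalweg and then bypasses the saddles. The present article shows that the second observation fails in the worst case, even for almost whitened data. For $0<\theta\le1$, there are input and output matrices within $\theta$ of the identity for which the gradient flow follows the thalweg and lingers at $2^{\lfloor c\theta^2d\rfloor}$ distinct saddles, each with its own plateau. This happens at every depth from the identity initialization, and with two layers from a vanishing random initialization, with probability arbitrarily close to one. For fixed $\theta$, the count is optimal up to the constant in the exponent. It is superpolynomial as soon as $\theta\gg\sqrt{(\log d)/d}$.
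\end{abstract}

\maketitle

\section*{Introduction}

Baldi \& Hornik~\cite{BH} showed that the critical points of a linear neural network are indexed by subsets of the eigenvalues of one symmetric matrix, and that those which are not global minima are saddles; see~\cite{Kawaguchi,Achour} for deep networks. Lejay, Lenotre and Toubra~\cite{LLT} place all these points on the \emph{critical thalweg}, a set parametrized by orthogonal projectors. They allow repeated eigenvalues, in which case the critical projectors form manifolds indexed by \emph{signatures}. In their experiments, gradient descent quickly reaches the thalweg and then goes past the saddles. They ask for a quantitative account of this behavior, including the time spent near saddles. A first question is how many saddles can hold up a single trajectory. Theorems on the avoidance of saddles~\cite{Bah} do not answer it, since they concern only the limit of the trajectory.

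The published descriptions of training involve few saddles. With whitened inputs, a balanced two-layer network reduces to the solvable Oja flow~\cite{Fukumizu,MBB}. From a small initialization, and for whitened or nearly commuting covariances, the modes are learned one by one, which gives at most $d+1$ plateaus~\cite{Saxe,Gidel,MBB}. For general data, the saddle-to-saddle and greedy low-rank pictures~\cite{Jacot,LLL} have one saddle for each rank. For diagonal networks, Pesme and Flammarion~\cite{PF} show that coordinates can be deactivated, and bound the number of saddles from above by $2^d$. Du \textit{et al.}~\cite{Du} obtain an exponential escape time from $d$ saddles of a function built for that purpose. No superpolynomial lower bound on the number of saddles visited seems to have been published for fully connected linear networks.

The present article gives an exponential lower bound (see Theorem~\ref{thm:main}). The matrices $X$ and $Y$ are square, lie within $\theta$ of the identity in operator norm, and satisfy the nondegeneracy assumptions of Baldi \& Hornik. The trajectory stays close to the thalweg and pauses at $2^{\lfloor c\theta^2d\rfloor}$ well-separated saddles of the same rank. The pauses are arbitrarily long compared with the transitions, and arbitrarily flat compared with the smallest drop of the loss. With exactly whitened inputs, a balanced two-layer trajectory meets only $O(d^2)$ saddles of its own rank (Proposition~\ref{prop:white}). Any fixed error in the whitening therefore changes the worst case from quadratic to exponential.

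The construction takes place on a signature class of~\cite{LLT}. When one neuron runs through a few features, a weak correlation between the inputs turns another neuron by an angle of order $\theta^2$, even against the gradient. About $\theta^{-2}$ passages undo what a group of slower neurons has learned, and the group must learn it again. The resulting doubling scheme is in the tradition of Klee and Minty~\cite{KM} and of Mairal and Yu~\cite{MY}. The angle is a geometric phase, analogous to the one that moves a swimmer at low Reynolds number~\cite{SW}.

The result concerns the worst case. The eigenvalue gaps, and with them the drops of the loss, are very small and are not estimated. Whether polynomially small gaps suffice, and whether the factor $\theta^2$ in the exponent is optimal, is left open.

\textbf{Outline.} Section~\ref{sec:intro} starts from a solvable example and defines staircases. Section~\ref{sec:machines} studies the flow on a signature class and computes the geometric phase. Section~\ref{sec:double} carries out the doubling. Section~\ref{sec:network} returns to the network, proves the main theorem and discusses its sharpness.

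\section{Introducing the Staircase}\label{sec:intro}

\subsection{A Solvable Example}\label{sec:example}

The elementary part of the construction is a single neuron with whitened inputs. Its direction is a unit vector $v=(v_0,\dots,v_{m+1})$, defined up to sign, which follows
\begin{equation}\label{eq:oja}
\dot v=Dv-(v^\top Dv)v,\qquad D=\diag(0,1,\dots,m+1).
\end{equation}
The solutions are proportional to $e^{tD}v(0)$. Almost all of them go from the first coordinate axis to the last one. Along such an orbit, the inner coordinates $\bar v=(v_1,\dots,v_m)$ describe a loop based at $0$. Its \emph{area matrix}
\begin{equation*}
A:=\int_{\RR}\dot{\bar v}\,\bar v^\top\,\mathrm dt
\end{equation*}
is antisymmetric.

For even $m$, some orbit has an invertible area matrix. Indeed, take $v_j(t)$ proportional to $e^{jt-\tau j^2}$. For $t\in[2\tau j,2\tau(j+1)]$, the coordinates other than $v_j$ and $v_{j+1}$ are $O(e^{-\tau})$, as are their derivatives. As $\tau\to\infty$, the orbit thus tends to the chain of quarter circles joining consecutive axes, and $A$ tends to the antisymmetric tridiagonal matrix with subdiagonal entries $\pi/4$. The determinant of this matrix is $(\pi/4)^m$. For each even $m$, one orbit $v^*$ with invertible $A$ is fixed from now on.

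\subsection{Definitions and Tools}

For invertible $d\times d$ matrices $X$ and $Y$, the loss of a network of depth $p\ge2$ is
\begin{equation*}
\fG(V_1,\dots,V_p)=\fF(V_1\cdots V_p),\qquad \fF(Z)=\tfrac12\normF{Y-XZ}^2 .
\end{equation*}
Set $Z_\star=X^{-1}Y$ and $\Sigma=Y^\top Y$, and let $\cP_r$ be the manifold of orthogonal projectors of rank $r$. The critical thalweg consists of the matrices $Z_\star P$, where $P$ is an orthogonal projector. The products of the critical points of $\fG$, called here \emph{critical matrices}, are those for which $P$ commutes with $\Sigma$ and has rank at most the smallest width~\cite[Theorems~1 and~2, Lemma~3]{LLT}. The operator norm is denoted by $\|\cdot\|$.

The weights are \emph{balanced} if $V_j^\top V_j=V_{j+1}V_{j+1}^\top$ for all $j$. The gradient flow of $\fG$ conserves the difference of the two sides. For balanced weights, $Z=V_1\cdots V_p$ keeps its rank and follows the gradient descent flow of $\fF$ for a smooth Riemannian metric on the matrices of that rank~\cite{ACH,Bah}. If $Z=\sum_{i=1}^d\sigma_ia_ib_i^\top$ is a singular value decomposition, this metric is
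\begin{equation}\label{eq:metric}
|\dot Z|_Z^2=\sum_{\sigma_i+\sigma_j>0}\frac{(a_i^\top\dot Zb_j)^2}{\omega(\sigma_i,\sigma_j)},
\qquad \omega(s,t)=\sum_{l=0}^{p-1}s^{2l/p}\,t^{2(p-1-l)/p}.
\end{equation}

\begin{definition}[Staircase]\label{def:stair}
Let $c_1,\dots,c_N$ be matrices along which a function $f$ is strictly monotone, and set $\Delta=\min_i|f(c_{i+1})-f(c_i)|$. A curve $\gamma$ has an \emph{$\varepsilon$-staircase with steps $c_1,\dots,c_N$} if there are successive disjoint closed time intervals $I_1,\dots,I_N$, called \emph{plateaus}, such that
\begin{enumerate}[label=(\roman*)]
\item $\normF{\gamma(t)-c_i}<\varepsilon$ and $|f(\gamma(t))-f(c_i)|<\varepsilon\Delta$ for all $t\in I_i$;
\item the time between two consecutive plateaus is less than $\varepsilon\min_i|I_i|$.
\end{enumerate}
\end{definition}

Below, $f$ is always the function that drives the flow, and the steps are equilibria. An unbounded first or last plateau can be cut to a compact one. Having a staircase is then stable under small perturbations of the initial point, of the flow, of $f$ and of the steps.

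The proofs use three standard facts, stated for gradient \emph{ascent}. Let $L$ be a compact manifold of critical points of a smooth function $f_0$, with a Hessian that is nondegenerate in the normal directions. Then $L$ is normally hyperbolic. The sets of points that tend to $x$ in forward and in backward time are denoted by $W^s(x)$ and $W^u(x)$.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \emph{Foliations} \cite{Fenichel,HPS}. The manifolds $W^s(x)$ and $W^u(x)$, $x\in L$, foliate the stable and unstable manifolds $W^s(L)$ and $W^u(L)$. Under a small perturbation of the flow, $L$ and these leaves persist. Compact pieces of the leaves depend smoothly on the base point and on the perturbation. An orbit in a stable (unstable) leaf approaches the orbit of the base point in forward (backward) time at a uniform exponential rate.
\item\label{F2} \emph{Reduction} \cite{Fenichel}. For small $\delta>0$, the gradient flow of $f_0+\delta f_1$ has a normally hyperbolic invariant manifold $L_\delta$ at $C^1$ distance $O(\delta)$ from $L$. It contains every complete orbit that stays in a fixed neighborhood of $L$. In the time $\delta t$, the flow on $L_\delta$ converges to the gradient flow of $f_1|_L$ for the induced metric.
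\item\label{F3} \emph{Inclination}. Suppose that a submanifold meets $W^s(L)$ transversally at a point $z\in W^s(y)$, and let $\gamma$ be an orbit issued from $y$. Then the submanifold contains points arbitrarily close to $z$ whose orbits follow that of $z$, linger near $y$, and then follow $\gamma$, as closely and for as long as desired. This is the inclination lemma~\cite{Palis}. For a manifold of equilibria, it follows from the topological linearization of~\cite{PS}.
\end{enumerate}
In~\ref{F2}, one has $f_0=f_0(L)+O(\delta^2)$ on $L_\delta$. A staircase of the reduced flow therefore gives a staircase of the flow of $f_0+\delta f_1$ for small $\delta$, provided that its steps are limits of equilibria on $L_\delta$.

\section{The Flow on a Signature Class}\label{sec:machines}

\subsection{From Matrices to Projectors}

Let $T$ be invertible, $C=T^\top T$ and $\kappa=1-1/p$. The map $P\mapsto TP$ pulls~\eqref{eq:metric} back to a metric $g$ on $\cP_r$. Write $P=QQ^\top$ with $Q^\top Q=\Id_r$, and $\dot P=EQ^\top+QE^\top$ with $Q^\top E=0$. Set $G=Q^\top CQ$ and $H=Q^\top CE$. Then
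\begin{equation}\label{eq:g}
g_P(\dot P,\dot P)=\Tr(E^\top E\,G^{1/p})+\Tr(E^\top CE\,G^{-\kappa})+R_G(H),
\end{equation}
where, in a basis in which $G=\diag(\sigma_i^2)$,
\begin{equation*}
R_G(H)=\sum_{i,j\le r}\frac{H_{ij}^2}{\sigma_i^2}\Big(\frac1{\omega(\sigma_i,\sigma_j)}-\frac1{\sigma_j^{2\kappa}}\Big).
\end{equation*}
To check this, take for $b_1,\dots,b_r$ the columns of $Q$, so that $a_i=Tb_i/\sigma_i$, and use $\omega(s,0)=s^{2\kappa}$. The terms of~\eqref{eq:metric} with $i\le r<j$ give the first trace. For $i,j\le r$ one has $a_i^\top T\dot Pb_j=H_{ij}/\sigma_i$, and the terms with $j\le r<i$ follow by Pythagoras' theorem. The form $R_G$ is smooth in $G$, and $R_{\Id}(H)=-\kappa\normF H^2$. When $G$ is block diagonal, $R_G$ is a sum over the blocks of $H$.

\begin{definition}[Machine]
Split the coordinates into blocks and assign a rank to each block. Let $\cQ$ be the manifold of block-diagonal projectors with these ranks. A \emph{machine} is such a manifold, with a positive definite matrix $C$ and a diagonal matrix $\Lambda$ of \emph{energies}. Its flow is the gradient ascent of $\fh(P)=\Tr(\Lambda P)$ on $\cQ$ for the metric~\eqref{eq:g}.
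\end{definition}

The manifold $\cQ$ is a product of Grassmannians. It is a signature class for any matrix whose eigenspaces are the blocks. In Grassmannian charts, the Hessian of $\fh$ at a critical point is diagonal, with entries proportional to differences of energies within a block. Hence the critical manifolds of $\fh$ are nondegenerate, and \ref{F1}--\ref{F3} apply. For one block of rank one with $C=\Id$ and $\Lambda=D$, the metric is $2|\dot v|^2$ and the flow is~\eqref{eq:oja}.

The columns of $Q$, each taken inside a block, are called \emph{tokens}. A set $I$ of coordinates is \emph{closed} if $C_{ij}=0$ for $i\in I$ and $j\notin I$. A coordinate is \emph{isolated} if its basis vector is fixed by $C$, and a token equal to such a vector is \emph{parked}. Lemma~\ref{lem:split} produces invariant submanifolds, and Lemma~\ref{lem:glue} uses them to join orbits. For equilibria $x$ and $y$, the notation ``$x\lead y$ in $\cN$'' means that $y$ lies in the closure of $W^u(x)\cap\cN$. The point $y$ is \emph{attracting in $\cN$} if a neighborhood of $y$ in $\cN$ lies in the local stable manifold of the critical manifold through $y$.

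\begin{lemma}\label{lem:split}
Let $I$ be closed. The projectors of $\cQ$ that preserve the span of $I$ form an invariant set. Each of its components is the product of a machine on $I$ and a machine on the other coordinates, and the two evolve independently. In particular, parked tokens stay parked. If all the tokens of a block are parked, the other blocks evolve as if that block were absent.
\end{lemma}

\begin{proof}
The change of sign on $I$ commutes with $C$ and $\Lambda$. Conjugation by it is therefore an isometry that preserves $\fh$, and its fixed set is invariant. On this set, the matrices in~\eqref{eq:g} are block diagonal, so $g$ and $\fh$ are sums over the two factors. Finally, a block of rank zero does not enter~\eqref{eq:g}.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $\cN$ be a compact invariant submanifold. Let $x,y\in\cN$ be equilibria such that $W^u(x)$ is transverse to $\cN$ at $x$, and $y$ is attracting in $\cN$.
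\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Given an orbit of $\cN$ from $x$ to $y$ and an orbit issued from $y$, some orbits issued from $x$ follow the first and then the second, in the sense of~\textnormal{\ref{F3}}.
\item If $x\lead y$ in $\cN$ and $y\lead z$, then $x\lead z$.
\end{enumerate}
The transversality assumption holds if $x$ minimizes $\fh$ and $\cN$ contains all the minimizers.
\end{lemma}

\begin{proof}
Both $W^u(x)$ and $\cN$ are invariant, so they are transverse at all their common points. Let $L$ be the critical manifold through $y$. Near $y$, the manifold $W^s(L)$ contains $\cN$. Hence $W^u(x)$ is transverse to $W^s(L)$ at each point of $W^u(x)\cap\cN$ close to $y$, and~\ref{F3} gives (i). Under the assumptions of (ii), such points exist arbitrarily close to $y$, and they converge to equilibria $y'$ arbitrarily close to $y$. By~\ref{F3}, $W^u(y')\subset\overline{W^u(x)}$. Letting $y'\to y$ and using~\ref{F1} gives $W^u(y)\subset\overline{W^u(x)}$, which proves (ii). At a minimizer $x$, the tangent space of $W^u(x)$ is complementary to that of the manifold of minimizers, whence the last assertion.
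\end{proof}

\subsection{The Drift Caused by One Token}

Split the blocks of a machine into two groups, so that $\cQ=\cQ_-\times\cQ_+$, and set its energies to zero. A \emph{lane} is a new block of size $m+2$ and rank one, with $m$ even, on which $C=\Id$ and $\Lambda=D$. It is attached with \emph{coupling} $\Gamma$ when the entries of $C$ between the coordinates of $\cQ_+$ and the $m$ inner coordinates of the lane form the matrix $\Gamma$, and the other new off-diagonal entries vanish. The first and last coordinates of the lane are isolated. Proposition~\ref{prop:drift} shows that a token crossing the lane displaces the rest of the machine by an amount given by the area matrix.

\begin{proposition}\label{prop:drift}
There is a smooth map $(\Gamma,P)\mapsto\ell_\Gamma(P)\in\cQ$, defined for small $\Gamma$, such that an orbit goes from $(P,\mathrm{first})$ to $(\ell_\Gamma(P),\mathrm{last})$. Suppose that $P=(P_-,QQ^\top)$, where the columns of $Q$ lie in the span of the isolated coordinates of the original machine. Then, as $\rho\to0$, the component of $\ell_{\rho\Gamma}(P)$ in $\cQ_+$ is $QQ^\top+\rho^2\xi+O(\rho^3)$, where the vector $\xi$ tangent to $\cQ_+$ is determined by
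\begin{equation}\label{eq:drift}
g_P(\xi,\zeta)=\kappa\Tr(E^\top\Gamma A\Gamma^\top Q)
\end{equation}
for every $\zeta=EQ^\top+QE^\top$ tangent to $\cQ_+$.
\end{proposition}

\begin{proof}
For $\Gamma=0$, the point $P$ is at rest and the token follows~\eqref{eq:oja}. By~\ref{F1}, for small $\Gamma$, the leaf $W^u(P,\mathrm{first})$ has a point with $v=v^*(0)$ that depends smoothly on $(\Gamma,P)$. Its orbit converges to the attracting manifold $\cQ\times\{\mathrm{last}\}$, and the limit defines the smooth map $\ell$. Changing the sign of the whole lane fixes every projector and replaces $\Gamma$ by $-\Gamma$. The metric and $\ell$ are thus even in $\Gamma$.

It remains to find the coefficient of $\rho^2$. Apply~\eqref{eq:g} at $(P,v)$ to the vector $(\zeta,\dot v)$, and collect the terms that are bilinear in $E$ and $\dot v$. The matrix $G$ is the direct sum of a block for the tokens of $P_-$ and of
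\begin{equation*}
\Id+\rho\begin{pmatrix}0&Q^\top\Gamma\bar v\\ \bar v^\top\Gamma^\top Q&0\end{pmatrix}.
\end{equation*}
The first trace has no bilinear term, because $E$ and $\dot v$ lie in different blocks. The rows of $H$ that belong to $P_-$ do not involve $\dot v$. In the other rows, the only nonzero blocks are $\rho Q^\top\Gamma\dot{\bar v}$ and $\rho\bar v^\top\Gamma^\top E$. They occupy different positions, so the bilinear part of $R_G(H)$ is $O(\rho^3)$. The second trace then gives
\begin{equation}\label{eq:cross}
g(\zeta,\dot v)=-\kappa\rho^2\Tr\big(E^\top\Gamma\dot{\bar v}\,\bar v^\top\Gamma^\top Q\big)+O(\rho^3)\normF E|\dot v|.
\end{equation}
Since $\fh$ depends only on $v$, the velocity $(\dot P,\dot v)$ of the orbit is orthogonal to $\cQ$. Thus $\dot P=O(\rho^2)|\dot v|$ and $g(\dot P,\zeta)=-g(\zeta,\dot v)$. As $\rho\to0$, the curve $v$ tends to $v^*$, and $\dot v$ decays exponentially at both ends, uniformly in $\rho$. Integrating~\eqref{eq:cross} proves~\eqref{eq:drift} for the full displacement in $\cQ$.

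Finally, $\cQ_-$ and $\cQ_+$ are orthogonal at $P$ in the original machine. For the directions of $\cQ_+$ that stay in the span of its isolated coordinates, this follows from Lemma~\ref{lem:split}. The change of sign on these coordinates reverses the other directions of $\cQ_+$ and fixes those of $\cQ_-$. The component in $\cQ_-$ therefore does not contribute to~\eqref{eq:drift}.
\end{proof}

\section{Doubling the Number of Steps}\label{sec:double}

\subsection{Pumping Tokens Backward}

Apply Proposition~\ref{prop:drift} to a single token $(\cos\phi,\sin\phi)$ in $\RR^2$, with $C=\Id$, $m=2$ and coupling $\rho\Id_2$. The metric is $2\dot\phi^2$, and $A$ is a nonzero multiple of the quarter turn. One crossing therefore changes the angle $\phi$ into
\begin{equation*}
\psi_\rho(\phi)=\phi+b\rho^2+O(\rho^3),
\end{equation*}
uniformly in $\phi$, where $b\ne0$ and the implied constant depend only on $p$. Let $\rho_*>0$ be such that the error is at most $|b|\rho^2/2$ for $\rho\le\rho_*$. Given $\theta\in(0,1]$, set
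\begin{equation*}
\rho_0=\min(\rho_*,\theta/40),\qquad q=\big\lceil\pi/(|b|\rho_0^2)\big\rceil=O(\theta^{-2}).
\end{equation*}
By the intermediate value theorem, there is $\rho\le\rho_0$ for which the $q$-th iterate of $\psi_\rho$ sends $0$ to $\pm\pi/2$. This $\rho$ is fixed from now on.

Thus $q$ crossings turn a token by a right angle. The gain comes from the fact that the same $q$ tokens can turn any number $k$ of other tokens. Consider a machine $\cQ$ with zero energies, and a point $o\in\cQ$ with $k$ tokens parked on coordinates $u_1,\dots,u_k$. Let $u_1',\dots,u_k'$ be distinct isolated coordinates in the kernel of $o$, with $u_i'$ in the same block as $u_i$. Let $a$ be obtained from $o$ by moving the token at $u_i$ to $u_i'$ for every $i$.

A \emph{pump} is a new block of size $2q+4k$ and rank $q$. In increasing order of energy, its coordinates are $q$ isolated \emph{starts}, then $k$ lanes of size four, then $q$ isolated \emph{ends}. The $i$-th lane has energies $\lambda_i,\dots,\lambda_i+3$ and is coupled by $\rho\Id_2$ to the plane of $u_i$ and $u_i'$, called the $i$-th plane. The symbols $\sS$ and $\sE$ denote the states in which the new tokens are all on the starts, or all on the ends.

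\begin{proposition}\label{prop:pump}
The energies of the pump can be chosen so that $(o,\sS)\lead(a,\sE)$.
\end{proposition}

\begin{proof}
Fix distinct energies for the starts. The numbers $\lambda_1,\dots,\lambda_k$ are chosen in this order below, and the energies of the ends are chosen last. Let $x_j$ be the equilibrium in which the pump occupies the ends $1,\dots,j$ and the starts $j+1,\dots,q$, while each of the $k$ tokens of $o$ has turned in its plane to the angle $\psi_\rho^j(0)$. Then $x_0=(o,\sS)$ and $x_q=(a,\sE)$.

\emph{One token crosses all the lanes.} Fix $j$, and keep parked all the tokens of the pump in $x_{j-1}$ except the one on the $j$-th start. Let $\cV_i$ be spanned by this start and the first $i$ lanes. Let $\cQ_i\subset\cQ$ consist of the projectors that restrict to a projector of rank one on each of the planes $i+1,\dots,k$. Each plane forms a closed set with its lane. By Lemma~\ref{lem:split},
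\begin{equation*}
\cN_i=\cQ_i\times\PP(\cV_i)
\end{equation*}
is invariant. Set $y_0=x_{j-1}$. Let $y_i\in\cN_i$ be obtained from $y_0$ by applying $\psi_\rho$ to the first $i$ angles and placing the moving token on the last coordinate of $\cV_i$. The claim, proved by induction on $i$, is that $y_0\lead y_i$ in $\cN_i$.

First, $y_i\lead y_{i+1}$ in $\cN_{i+1}$. Indeed, let $f$ be the last coordinate of $\cV_i$ and $f'$ the first one of lane $i+1$. The coordinate $f$, this lane and its plane form a closed set, and the rest of the machine does not move. In this small machine, the token goes from $f$ to $f'$ inside the invariant manifold $\PP(\RR^2)\times\PP(\operatorname{span}(f,f'))$, with no change of the angle. It then crosses the lane, which applies $\psi_\rho$. Lemma~\ref{lem:glue}(ii) joins the two orbits.

To join $y_0\lead y_i$ with $y_i\lead y_{i+1}$, an invariant manifold larger than $\cN_i$ is needed, because $\cN_i$ need not contain all the minimizers of $\fh$ on $\cN_{i+1}$. On $\cN_{i+1}$, one has $\fh=\lambda_{i+1}f_0+f_1$, where $f_0$ is the squared norm of the component of the token in lane $i+1$, and $f_1$ does not depend on $\lambda_{i+1}$. The minimizers of $f_0$ form the nondegenerate critical manifold $L=\cQ_{i+1}\times\PP(\cV_i)$, of codimension four. Take $\lambda_{i+1}$ so large that~\ref{F2} applies with $\delta=1/\lambda_{i+1}$, for each of the $q$ values of $j$. The invariant manifold $L_\delta$ contains $\cN_i$ and all the equilibria lying in $L$, among them the minimizers of $\fh$. Its four normal directions are unstable, and $y_i$ has exactly four unstable directions in $\cN_{i+1}$. Hence $y_i$ is attracting in $L_\delta$. Lemma~\ref{lem:glue}(ii), applied to $L_\delta\subset\cN_{i+1}$, completes the induction.

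From $y_k$, the token goes to the $j$-th end within a plane of isolated coordinates, and nothing else moves. Since $\cQ_k=\cQ$, Lemma~\ref{lem:glue}(ii) applies directly to $\cN_k$, inside the machine obtained by adding this end to $\cV_k$. It gives $x_{j-1}\lead x_j$ in that machine.

\emph{The tokens cross one after the other.} Let $\cM_j$ be the set of states in which the starts $j+1,\dots,q$ are occupied and the ends $j+1,\dots,q$ are empty. It is invariant, and is the product of $\cQ$ and a Grassmannian. The point $x_j$ maximizes $\fh$ on $\cM_j$, and the first part shows that $x_{j-1}\lead x_j$ in $\cM_j$. Each $\cM_j$ contains the manifold of minimizers $\cQ\times\{\sS\}$. Lemma~\ref{lem:glue}(ii), applied to $\cM_{j-1}\subset\cM_j$, gives $x_0\lead x_j$ in $\cM_j$ by induction on $j$.
\end{proof}

\subsection{A Machine with Exponentially Many Steps}

The machine is built in levels. Set $k=2q+2$. A \emph{unit} consists of a pump with $k$ lanes and of a separate \emph{steering lane} with $m=2k$, whose first and last coordinates also count as a start and an end. It has $14(q+1)$ coordinates and $q+1$ tokens. A \emph{level} consists of two identical units, and so has exactly $k$ tokens. Each unit resets the previous level: the pump brings the tokens of that level back to their starts, and the steering lane selects the orbit along which they leave again.

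\begin{proposition}\label{prop:counter}
For all $n\ge1$ and $\varepsilon>0$, there is a machine with $28(q+1)n$ coordinates, $2(q+1)n$ tokens, distinct energies within each block and $\|C-\Id\|\le\theta/10$, one orbit of which has an $\varepsilon$-staircase with at least $2^n$ steps.
\end{proposition}

\begin{proof}
Let $o$ be the maximizer of $\fh$, in which all the tokens are on the ends. Let $a$ be the equilibrium in which the tokens of the last level are on the starts, and the others on the ends. The induction hypothesis is the following: the starts and ends of the last level are isolated, and an orbit $\gamma$ from $a$ to $o$ has an $\varepsilon$-staircase with steps $a=c_1,\dots,c_N=o$, where $N\ge2^n$ and the first and last plateaus are half-lines. For $n=1$, take $C=\Id$, increasing energies in each block, and any orbit from the minimizer $a$ to $o$.

Suppose that the hypothesis holds for $\cQ=\cQ_-\times\cQ_+$, where $\cQ_+$ is the last level. Let $\cU$ be the set of points whose forward orbit converges to $o$ and has an $\varepsilon$-staircase with steps $c_1,\dots,c_N$, the first plateau starting at time $0$ and the last one being a half-line. Since $o$ is a hyperbolic sink, $\cU$ is open.

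\emph{Steering.} Let the columns of $Q$ be the $k$ starts of $\cQ_+$. Since $A$ is invertible and antisymmetric, there is a matrix $K$ with
$KAK^\top=\left(\begin{smallmatrix}0&-\Id_k\\ \Id_k&0\end{smallmatrix}\right)$.
For a tangent vector $\mu Q^\top+Q\mu^\top$ to $\cQ_+$, with $Q^\top\mu=0$, set $\Gamma_\mu=(Q\ \ \mu)K$. Then $\Gamma_\mu A\Gamma_\mu^\top=\mu Q^\top-Q\mu^\top$, and the right-hand side of~\eqref{eq:drift} equals $\kappa\Tr(E^\top\mu)$. The map $\mu\mapsto\xi$ is thus a linear isomorphism. Since $\ell$ is smooth, the expansion in Proposition~\ref{prop:drift} holds in $C^1$ for $\mu$ in the unit ball.

By Lemma~\ref{lem:split}, $W^s(a)$ coincides near $a$ with $\cQ_-\times\{QQ^\top\}$. For small $\rho'>0$, the disc $\mu\mapsto\ell_{\rho'\Gamma_\mu}(a)$ therefore meets $W^s(a)$ transversally, and it is as close to $a$ as desired. By~\ref{F3}, applied to $\gamma$, it contains a point $P^*\in\cU$. Fix the corresponding coupling $\rho'\Gamma_\mu$, with norm at most $\rho_0$.

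\emph{One unit.} Attach to $\cQ_+$ this steering lane and the pump of Proposition~\ref{prop:pump}, the $u_i$ being the ends of $\cQ_+$ and the $u_i'$ its starts. Multiply the old energies by $\delta\ge0$.

Let first $\delta=0$. While the steering token is parked on its start, Proposition~\ref{prop:pump} leads from $o$ to $a$. While the pump is parked on its ends, the steering lane leads from $a$ to $P^*$. Lemma~\ref{lem:glue}(ii) gives $(o,\sS)\lead(P^*,\sE)$. Since $\cQ\times\{\sE\}$ is attracting, some orbit goes from $(o,\sS)$ to a point $(P',\sE)$ with $P'\in\cU$.

For $\delta>0$, the manifolds $\cQ\times\{\sS\}$ and $\cQ\times\{\sE\}$ remain invariant. By Lemma~\ref{lem:split}, they carry the old flow $\varphi$, slowed down by the factor $\delta$. By~\ref{F1}, there are orbits $\gamma_\delta$, points $P_\delta\to P'$ and a rate $\nu>0$ such that, uniformly for small $\delta$,
\begin{equation*}
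\gamma_\delta(t)=\begin{cases}(o,\sS)+O(e^{\nu t})&\text{for }t\le0,\\ (\varphi_{\delta t}(P_\delta),\sE)+O(e^{-\nu t})&\text{for }t\ge0.\end{cases}
\end{equation*}
For $|t|\ge\delta^{-1/2}$, the errors are $o(\delta)$. The smallest increment of $\fh$ along $(o,\sS)$, $(c_1,\sE),\dots,(c_N,\sE)$ is $\delta\Delta$, where $\Delta$ is the old one. The old plateaus and transitions are stretched by the factor $\delta^{-1}$, whereas the new transition lasts $2\delta^{-1/2}$. For small $\delta$, the orbit $\gamma_\delta$ thus has an $\varepsilon$-staircase with these $N+1$ steps, whose first and last plateaus are half-lines. Fix such a $\delta$.

\emph{Two units.} Attach a second copy of the unit, with the same couplings to $\cQ_+$ and no coupling to the first copy. By Lemma~\ref{lem:split}, a parked unit has no effect. Hence $\gamma_\delta$ gives one orbit from $(o,\sS,\sS)$ to $(o,\sE,\sS)$, and another from $(o,\sE,\sS)$ to the sink $(o,\sE,\sE)$. Let $\cN$ be the invariant manifold on which the second unit is in the state $\sS$. The point $(o,\sE,\sS)$ maximizes $\fh$ on $\cN$. The unstable space of $(o,\sS,\sS)$ is complementary to the tangent space of $\cQ$, so it is transverse to $\cN$. Lemma~\ref{lem:glue}(i) joins the two orbits, and the last plateau of the first merges with the first plateau of the second. The new staircase has $2N+1$ steps, which proves the hypothesis for $n+1$.

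With respect to the levels, $C-\Id$ is block tridiagonal with zero diagonal blocks. Each off-diagonal block consists of four couplings of norm at most $\rho_0$ placed side by side, and so has norm at most $2\rho_0$. Therefore $\|C-\Id\|\le4\rho_0\le\theta/10$.
\end{proof}

\section{Back to the Network}\label{sec:network}

\subsection{From Machines to Data}

The main result, Theorem~\ref{thm:main}, is obtained in three stages. Lemma~\ref{lem:start} moves the staircase from a signature class to the whole of $\cP_r$, and makes it start from a prescribed projector. The flow on $\cP_r$ is then realized as the slow motion of a network along its thalweg. Finally, a small random initialization is shown to lead to the prescribed projector.

Choose $c=c(p)>0$ such that $30(q+1)c\theta^2\le1$ for all $\theta\in(0,1]$. Suppose that $n:=\lfloor c\theta^2d\rfloor\ge1$, and set $r=2(q+1)n\le d/15$. Take the machine of Proposition~\ref{prop:counter}. If necessary, add a block of rank zero, with isolated coordinates and distinct energies, so that it has $d-r$ coordinates. Set
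\begin{equation*}
T=\Id_r\oplus(1+\theta/2)\,C^{1/2},\qquad P_0=\Id_r\oplus0 .
\end{equation*}
The eigenvalues of the second summand of $T$ lie in $(1,1+\theta)$. Equip $\cP_r$ with the metric~\eqref{eq:g} defined by $T$.

\begin{lemma}\label{lem:start}
There is a symmetric matrix $\widehat\Lambda$ with simple spectrum such that the gradient ascent of $\Tr(\widehat\Lambda P)$ on $\cP_r$, started at $P_0$, has an $\varepsilon$-staircase with at least $2^n$ steps, none of which is the maximizer.
\end{lemma}

\begin{proof}
Let $\Lambda_0$ be diagonal, with entries $-1,\dots,-r$ on the first $r$ coordinates and entry $j$ on the $j$-th block of the machine. Then $0\oplus\cQ$ is a nondegenerate critical manifold of $\Tr(\Lambda_0P)$, and it does not consist of maximizers. Its induced metric is a constant multiple of that of the machine. By~\ref{F2}, for small $\delta$, the flow of $\Lambda_1=\Lambda_0+\delta(0\oplus\Lambda)$ has an orbit with the required staircase. The steps are coordinate projectors, so they are still equilibria.

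The spectrum of $\Lambda_1$ is simple, and $P_0$ is the only local minimizer. Hence $W^u(P_0)$ is open and dense, and it contains a point $P^*$ whose forward orbit has the staircase. For $B$ in a small closed ball of $(d-r)\times r$ matrices, set
$O_B=\exp\left(\begin{smallmatrix}0&-B^\top\\B&0\end{smallmatrix}\right)$,
and let $\varphi^B$ be the flow of $O_B\Lambda_1O_B^\top$ for the same metric. If the ball is small enough, the orbit of $P^*$ keeps its staircase, with steps conjugated by $O_B$. Moreover, as $t\to\infty$, $\varphi^B_{-t}(P^*)$ tends to the source $O_BP_0O_B^\top$, uniformly in $B$. The map $B\mapsto O_BP_0O_B^\top$ is a chart centered at $P_0$. By Brouwer's theorem, $\varphi^B_{-t}(P^*)=P_0$ for some $B$ and some $t>0$. Take $\widehat\Lambda=O_B\Lambda_1O_B^\top$.
\end{proof}

\begin{theorem}\label{thm:main}
For every depth $p\ge2$, there is $c>0$ with the following property. Let $\theta\in(0,1]$ and $d\ge1/(c\theta^2)$. There is $r\le d/15$ such that, for all hidden widths at least $r$ and all $\varepsilon>0$, there exist invertible $d\times d$ matrices $X$ and $Y$ with
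\begin{equation*}
\|X-\Id\|<\theta,\qquad\|Y-\Id\|<\theta,\qquad\Sigma\text{ with simple spectrum},
\end{equation*}
and $N\ge2^{\lfloor c\theta^2d\rfloor}$ non-minimal critical matrices of rank $r$, at mutual Frobenius distances greater than $1$, for which the following holds. Under the gradient flow of $\fG$, the product $V_1\cdots V_p$ has an $\varepsilon$-staircase with these $N$ steps, during which it stays within $\varepsilon$ of the critical thalweg, in each of two cases.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item The weights start in some neighborhood of the point where every $V_j$ equals $\left(\begin{smallmatrix}\Id_r&0\\0&0\end{smallmatrix}\right)$.
\item $p=2$ and the weights start at $\alpha(V_1^0,V_2^0)$, where $(V_1^0,V_2^0)$ is random, with any density fixed before the data are chosen. The conclusion then holds on an event of probability at least $1-\varepsilon$, for all sufficiently small $\alpha>0$.
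\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The data.} For small $\eta\ge0$, set
\begin{equation*}
\Sigma=(\Id-2\eta\widehat\Lambda)^{-1},\qquad Y=\Sigma^{1/2},\qquad X=\Sigma^{-1/2}T^{-1}.
\end{equation*}
For small $\eta>0$, these matrices have the stated properties. Furthermore, $X^\top Y=T^{-1}$, $Z_\star=T\Sigma$ and, up to an additive constant,
\begin{equation}\label{eq:F}
\fF(Z)=\tfrac12\normF{\Id-T^{-1}Z}^2-\eta\Tr\big(Z^\top T^{-1}\widehat\Lambda\,T^{-1}Z\big).
\end{equation}
On the matrices of rank $r$, the first term is minimal on $L=T\cP_r$. This manifold is nondegenerate. Indeed, in a basis adapted to a projector, the nearby matrices of rank $r$ are given by
\begin{equation*}
T^{-1}Z=\begin{pmatrix}\Id+K&B\\B'&B'(\Id+K)^{-1}B\end{pmatrix}.
\end{equation*}
The quadratic part of the first term is $\frac12\normF K^2+\frac12\normF{B^\top-B'}^2$, whose kernel has the dimension of $L$. At $Z=TP$, the second term of~\eqref{eq:F} equals $-\eta\Tr(\widehat\Lambda P)$. The reduced flow in~\ref{F2} is therefore that of Lemma~\ref{lem:start}.

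Let $P_1,\dots,P_N$ be the steps in that lemma. They commute with $\Sigma$, so the $Z_i=T\Sigma P_i$ are critical matrices, and none is minimal. They tend to $TP_i$ as $\eta\to0$, and $\normF{TP_i-TP_j}\ge\sqrt2$ for $i\ne j$. Shorten the first plateau slightly, so that it does not contain the time $0$. The manifold $L$ is attracting, and $TP_0=P_0$. By \ref{F1} and~\ref{F2}, there is a neighborhood $\cO$ of $P_0$ in $\RR^{d\times d}$, independent of $\eta$, with the following property for all small $\eta>0$:
\begin{equation}\label{eq:good}
\text{balanced weights whose product has rank $r$ and lies in $\cO$ satisfy the conclusion.}
\end{equation}
For fixed data, the conclusion concerns a compact time interval, so it holds on an open set of weights. This proves (i).

\emph{The random initialization.} The argument linearizes the flow at the origin, as in~\cite{LLL}. Let $p=2$ and $\Theta=\binom{V_1}{V_2^\top}$. The flow reads
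\begin{equation}\label{eq:theta}
\dot\Theta=(\cL+\mathcal E_\eta(\Theta))\,\Theta,\qquad\cL=\begin{pmatrix}0&T^{-1}\\T^{-1}&0\end{pmatrix},
\end{equation}
where $\mathcal E_\eta$ is homogeneous quadratic in $\Theta$ and affine in $\eta$. The eigenvalue $1$ of $\cL$ has multiplicity $r$, and the others are at most some $\sigma\in(0,1)$. With $J=\binom{\Id_r}{0}$, the projection of $\Theta(0)$ on the top eigenspace is $\alpha\binom{JW_0}{JW_0}$, where $W_0=\frac12J^\top(V_1^0+V_2^{0\top})$. Almost surely, $W_0$ has rank $r$. Fix a compact set of probability at least $1-\varepsilon$ on which this holds. The constants $M$ and $M_\beta$ below are uniform on this set and do not depend on $\alpha$ or on small $\eta$.

Let $\bar\Theta$ solve~\eqref{eq:theta} with $\eta=0$, starting from this projection. Then $\bar\Theta=\binom{JW}{JW}$ with $\dot W=(\Id-WW^\top)W$, so that
\begin{equation*}
(WW^\top)^{-1}=\Id+e^{-2t}\big((\alpha^2W_0W_0^\top)^{-1}-\Id\big).
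\end{equation*}
At the time $t_\alpha=\log(\beta/\alpha)$, the right-hand side tends to $\Id+\beta^{-2}(W_0W_0^\top)^{-1}$ as $\alpha\to0$. Fix $\beta$ so large that the limits of the product $JWW^\top J^\top$ lie in a compact subset of the interior of $\cO$.

The nonlinear term contributes $-2\normF{XV_1V_2}^2\le0$ to the derivative of $\frac12\normF\Theta^2$. Hence $\normF\Theta$ and $\normF{\bar\Theta}$ are at most $M\alpha e^t$. By Duhamel's formula, $w(t)=\normF{\Theta-\bar\Theta}/(\alpha e^t)$ satisfies
\begin{equation*}
w(t)\le Me^{-(1-\sigma)t}+M\int_0^t\alpha^2e^{2s}\big(w(s)+\eta\big)\,\mathrm ds .
\end{equation*}
Since $\int_0^{t_\alpha}\alpha^2e^{2s}\,\mathrm ds\le\beta^2$, Gronwall's lemma gives $w(t_\alpha)\le M_\beta(\eta+\alpha^{1-\sigma})$. Fix $\eta>0$ so small that~\eqref{eq:good} holds and that every limit point of the bounded family $\Theta(t_\alpha)$, as $\alpha\to0$, has a product in $\cO$ of rank at least $r$.

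These limit points are balanced, because the conserved imbalance is $O(\alpha^2)$. Their rank is at most $r$. Indeed, $\int_0^{t_\alpha}\|\mathcal E_\eta(\Theta)\|\,\mathrm dt\le M_\beta$, so~\eqref{eq:theta} bounds the $(r+1)$-th exterior power by
\begin{equation*}
\big\|{\textstyle\bigwedge^{r+1}}\Theta(t_\alpha)\big\|\le M_\beta\,\alpha^{r+1}e^{(r+\sigma)t_\alpha}=M_\beta\,\beta^{r+\sigma}\alpha^{1-\sigma}\longrightarrow0 .
\end{equation*}
By~\eqref{eq:good}, all the limit points lie in the open set of weights that satisfy the conclusion. So does $\Theta(t_\alpha)$ for all small $\alpha$, which proves (ii).
\end{proof}

\subsection{Sharpness and the Role of Whitening}

For a fixed initial point, the conclusion of Theorem~\ref{thm:main} is stable. It holds on an open set of data, and for gradient descent with a sufficiently small step. The passage to all small $\alpha$ in (ii), on the other hand, uses the multiplicity of the top singular value of $X^\top Y$. For $\varepsilon\le1/4$, the product travels a distance at least $(N-1)/2$, although the thalweg has diameter $O(\sqrt d)$.

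The critical values of $\fG$ are indexed by the signatures, of which there are at most $2^d$. For fixed $\theta$, the largest possible number of steps is therefore $2^{\Theta(d)}$. Proposition~\ref{prop:white} records what happens for $\theta=0$. It is a consequence of the classical reduction to the Oja flow~\cite{Fukumizu} and of the monotonicity of that flow~\cite{HM}, and is included only for comparison.

\begin{proposition}\label{prop:white}
Let $p=2$ and $X=\Id$, and suppose that the singular values of $Y$ are distinct and at least $\sigma>0$. A balanced trajectory of rank $r$ comes closer than $\sigma/2$, in Frobenius norm, to at most $r(d-r)+1$ critical matrices of rank $r$.
\end{proposition}

\begin{proof}
Write $\widetilde Z=\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$. For balanced weights, $\dot\Theta=\widetilde Y\Theta-\frac12\Theta\Theta^\top\Theta$, and the range of $\Theta$ is the positive eigenspace of $\widetilde Z$. The projector $\Pi$ on this range satisfies $\dot\Pi=\widetilde Y\Pi+\Pi\widetilde Y-2\Pi\widetilde Y\Pi$. Work in an eigenbasis of $\widetilde Y$, with eigenvalues $\lambda_1>\dots>\lambda_{2d}$, and set $m_j=\sum_{i\le j}\Pi_{ii}$. Then
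\begin{equation*}
\dot m_j=2\sum_{i\le j<l}(\lambda_i-\lambda_l)\,\Pi_{il}^2\ge0 .
\end{equation*}
The critical matrices $Z_S$ of rank $r$ are indexed by the subsets $S\subset\{1,\dots,d\}$ of size $r$, and their projectors $\Pi_S$ are coordinate projectors. The positive eigenvalues of $\widetilde Z_S$ are at least $\sigma$, and $\widetilde Z$ is nonpositive on $\ker\Pi$. Hence $\sigma\normF{(\Id-\Pi)\Pi_S}\le\sqrt2\,\normF{Z-Z_S}$. If $\normF{Z-Z_S}<\sigma/2$, then
\begin{equation*}
\sum_{i\in S}(1-\Pi_{ii})=\sum_{i\notin S}\Pi_{ii}<\tfrac12,
\end{equation*}
so $|S\cap\{1,\dots,j\}|$ is the integer nearest to $m_j$. These integers cannot decrease from one visited set to the next. Their sum over $j\le d$ thus increases strictly whenever $S$ changes, and it takes only $r(d-r)+1$ values.
\end{proof}

\end{document}
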